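# On the Recalibration of Majority Vote: Sharp Rates for One-Coin Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

Temperature scaling is the default repair for miscalibrated probabilities, but it has been observed to work poorly on the vote shares of a crowd. We determine how well it can work, and how much additional parameters can help. We consider $K$ equally likely classes and $R$ conditionally independent one-coin annotators, none worse than chance. We measure the $L^1$ calibration error of the full distribution, in the worst case over such crowds.

With the best temperature, Majority Vote has error of order $\min\{1,\sqrt{K\log K/R}\}$ for $K\ge3$, and $1/R$ for $K=2$. We then prove a lower bound for every method that recalibrates the vote counts without losing information, using $d$ parameters that depend continuously on the crowd. We also construct methods that match it. For fixed $d$, $K\ge3$ and $R>d$, the optimal error is of order
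$$\min\Big\{R^{d+1}/K^d,\ \ 1,\ \ (K/R)^{(d-1)/2},\ \ \sqrt{\log K}\,(K/R)^{d/2}\Big\}.$$
For $K=2$ and large $R$ it is of order $R^{-d}$. Finally, for fixed $K$, temperature scaling a fixed mixture of Majority Vote and the exact Bayes posterior leaves a worst-case error that does not vanish as $R$ grows.

## 1 Introduction

Training and evaluation data are often labeled by several annotators, who may be people or language models. The simplest summary of their answers is the share of votes that each class receives. When these shares guide a decision, they need to behave like probabilities.

Singer et al. (2026) showed that they usually do not. Under a separation condition, they proved that a weighted vote is asymptotically calibrated only if the weighted accuracy of its annotators tends to one. Their experiments show that temperature scaling repairs votes only in part, and does better when each item has many annotations. They proposed to average several aggregators before fitting the temperature, a procedure they call Soup. They left open both its analysis and the study of other calibration methods.

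We ask how small the error can be made *after* recalibration. We work in the one-coin model, which favors voting because it has no class bias and no dependence. Our lower bounds therefore hold in every larger model as well.

**Contributions.** All results assume equally likely classes and one-coin annotators who are no worse than chance.

1. We find the worst-case calibration error of temperature-scaled Majority Vote, up to absolute constants, for every $K$ and $R$ (Theorem 1). It tends to zero exactly when $R/(K\log K)\to\infty$.
2. We construct crowds on which Soup stays miscalibrated at every temperature as $R\to\infty$, even when its second ingredient is the exact Bayes posterior (Proposition 2).
3. We find the optimal error of lossless recalibration of the counts with $d$ continuously fitted parameters, up to constants depending on $d$ (Theorem 2). For $K\ge3$ and $R\ge K$, each additional parameter gains a factor of order $\sqrt{K/R}$, and no such method gains more.

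## 2 Related work

**Aggregation of crowd labels.** The one-coin model is a special case of the model of Dawid and Skene (1979). Its theory has mostly concerned label accuracy (Berend and Kontorovich, 2015). The closest work to ours is that of Singer et al. (2026), whose theorem concerns votes before recalibration, with $K$ fixed and $R\to\infty$. For panels of language-model judges, Li (2026) found experimentally that the choice of calibrator can matter more than the choice of aggregator. We know of no earlier sharp rates for recalibrated votes.

**Calibration.** Temperature scaling was popularized by Guo et al. (2017), and Kull et al. (2019) proposed richer maps. We use calibration of the full distribution, as in Vaicenavicius et al. (2019). Ranjan and Gneiting (2010) proved that a nontrivial average of distinct calibrated binary forecasts is miscalibrated, and proposed to transform the average. Li and Yang (2026) study how many labels recalibration requires. We study the error that remains with unlimited labels.

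**Approximation theory.** Sums of independent Bernoulli variables with matching moments are known to be close (Roos, 2000; Barbour and Čekanavičius, 2002; Daskalakis and Papadimitriou, 2015). Our Fourier estimates are of this classical type, and our binary upper bound uses the saddlepoint method of Daniels (1954). Continuous parameter selection, and the use of the Borsuk–Ulam theorem against it, come from DeVore, Howard and Micchelli (1989). To apply these tools, we reduce $K$-class calibration to a one-dimensional problem, in both directions and with no loss in $K$.

## 3 Problem setting: recalibrating vote counts

**Preliminaries.** The true label $Y$ is uniform on $\{1,\dots,K\}$. A *crowd* is a vector $p\in[1/K,1]^R$. Given $Y$, the annotators answer independently. Annotator $r$ reports $Y$ with probability $p_r$, and otherwise reports a uniformly chosen wrong class.

Let $N=(N_1,\dots,N_K)$ be the vote counts, and let $S=N_Y$ be the number of correct votes. We write $\lambda=R/K$ for the average number of votes per class. Logarithms are natural.

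A *recalibration map* $Q$ sends count vectors to the probability simplex. Temperature scaling replaces a probability vector $q$ by $\mathcal T_T(q)\propto(q_k^{1/T})_k$. Applied to Majority Vote, it gives the map $Q^T(N)=\mathcal T_T(N/R)$.

**Calibration error.** Let $\eta_p(N)=\mathbb P_p(Y=\cdot\mid N)$, and define
$$\mathrm{CE}_p(Q)=\mathbb E_p\big\|Q(N)-\mathbb P_p(Y=\cdot\mid Q(N))\big\|_1,\qquad D_p(Q)=\mathbb E_p\|Q(N)-\eta_p(N)\|_1 .$$
The first quantity is the $L^1$ calibration error used by Singer et al. (2026). By Jensen's inequality,
$$\mathrm{CE}_p(Q)\le D_p(Q),\quad\text{with equality if $Q$ is injective.}\tag{1}$$

We call injective maps *lossless*. Each $Q^T$ with $0<T<\infty$ is lossless. Some such restriction is needed, because the constant uniform forecast is perfectly calibrated.

All our bounds are proved for $D_p$. By Pinsker's inequality, the log loss of any map $Q$, lossless or not, exceeds that of $\eta_p$ by at least $D_p(Q)^2/2$.

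## 4 Theoretical Analysis of Temperature Scaling for Votes

**Temperature scaling can be exact.** We begin with a family of examples that also drives our multiclass upper bound.

**Proposition 1.** *For all $K\ge2$, $R\ge1$ and every integer $\beta\ge1$, there is a crowd $q^\beta$ for which $Q^{1/\beta}$ is perfectly calibrated. Every $m\in[\lambda,R]$ is within $1$ of the mean of $S$ under one of these crowds.*

**The worst crowd.** We let the temperature be chosen with full knowledge of the crowd:
$$\mathcal E_{\rm TS}(K,R)=\sup_p\ \inf_{T>0}\ \mathrm{CE}_p(Q^T).$$

**Theorem 1.** *For all $R\ge1$, up to absolute constants,*
$$\mathcal E_{\rm TS}(K,R)\asymp\min\Big\{1,\sqrt{\frac{K\log K}{R}}\Big\}\quad(K\ge3),\qquad\mathcal E_{\rm TS}(2,R)\asymp\frac1R .$$
*The lower bounds hold already for identical annotators.*

**Averaging aggregators first.** When the target aggregator is Majority Vote or Dawid–Skene, the Soup used by Singer et al. (2026) has the form
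$$U=\alpha N/R+(1-\alpha)Q^{\rm DS},$$
with $\alpha=2/3$ or $1/3$ respectively. We give Dawid–Skene the true parameters, so that $Q^{\rm DS}$ is the Bayes posterior.

**Proposition 2.** *Fix $K\ge2$ and $\alpha\in(0,1)$. There are crowds $p^{(R)}$ of $R$ identical annotators such that*
$$\liminf_{R\to\infty}\ \inf_{T>0}\ \mathrm{CE}_{p^{(R)}}(\mathcal T_T\circ U)>0.$$

**Interpretation.** For identical annotators, the log posterior is linear in the counts, whereas temperature scaling is linear in their logarithms. A temperature can match the slope but not the curvature. With two classes the curvature cancels by symmetry, which explains the faster rate.

On the crowds of Proposition 2, each ingredient of Soup can be temperature-scaled to vanishing error, but their average cannot. Soup therefore has no general calibration guarantee, even when the model is correct.

## 5 Calibration with $d$ parameters

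Theorem 1 leaves open whether another formula would do better. We now allow every formula.

**Definition.** A *$d$-parameter calibrator* is a family $(Q_t)_{t\in\mathbb R^d}$ of lossless maps together with a continuous fitting rule $t:[1/K,1]^R\to\mathbb R^d$. We set
$$\mathcal E_d(K,R)=\inf_{\text{calibrators}}\ \sup_p\ \mathrm{CE}_p(Q_{t(p)}).$$

No regularity of $t\mapsto Q_t$ is required. Continuity of the fitting rule prevents a single real number from encoding the whole crowd. It holds for population moments, and for unique minimizers of a continuous population loss over a compact set.

There are finitely many count vectors, so every map has an arbitrarily close lossless perturbation. By (1), $\mathcal E_d$ is thus also the infimum of $\sup_pD_p(Q_{t(p)})$ over families of arbitrary maps.

**Theorem 2.** *Fix $d\ge1$. For all $K\ge3$ and $R\ge d+1$, up to constants depending only on $d$,*
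$$\mathcal E_d(K,R)\asymp\begin{cases}R^{d+1}/K^d,&R\le K^{d/(d+1)},\\ 1,&K^{d/(d+1)}\le R\le K,\\ (K/R)^{(d-1)/2},&K\le R\le K\log K,\\ \sqrt{\log K}\,(K/R)^{d/2},&R\ge K\log K.\end{cases}$$
*For $K=2$ and $R\ge R_0(d)$, we have $\mathcal E_d(2,R)\asymp R^{-d}$.*

**A rate-optimal correction.** For $K\ge3$ and $R\ge K$, the following procedure attains the rate. A most-voted class always receives its largest probability.

> **Algorithm 1: Moment calibration**
>
> **Require:** the population moments $\mathbb E_pS,\dots,\mathbb E_pS^d$ of the number of correct votes.
>
> 1. Choose any crowd $q$ with these moments.
> 2. Compute $g_q(n)=\mathbb P_q(S=n)\big/\mathbb P(\mathrm{Bin}(R,1/K)=n)$.
> 3. For an item with counts $N$, return probabilities proportional to $g_q(N_k)$. If these all vanish, return the uniform law on the most-voted classes.

**Interpretation.** For $K\ge3$ and $R\ge\sqrt K$, temperature scaling already has the best one-parameter rate. Its need for $R\gg K\log K$ votes is shared by every one-parameter calibrator in this range. A second parameter lowers the requirement to $R\gg K$.

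No fixed number of parameters suffices when $R$ is of order $K$. When $R$ is far smaller, calibration becomes easy again, because $d+1$ annotators who agree are rarely all wrong.

## 6 Conclusion

**Contributions.** For one-coin crowds no worse than chance and equally likely classes, we gave matching upper and lower bounds for temperature scaling and for $d$-parameter recalibration of vote counts. We also showed that averaging aggregators can create an error that no temperature removes.

**Limitations.** The upper bounds do not cover unequal class frequencies, general confusion matrices or dependent annotators. The rates are worst-case population rates for the full distribution. They do not describe binned top-label error or the effect of a finite calibration set. Theorem 2 concerns functions of the counts, so it does not restrict methods that use annotator identities.

## 7 Appendix

### 7.1 Preliminaries

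The constants $c,C$ and all implicit constants depend only on $d$, with $d=1$ for Theorem 1. Let $\lambda_0$ be a sufficiently large constant of this kind, and put
$$\Gamma=\min\{\lambda,\sqrt{\lambda\log K}\}.$$
For $K\ge3$ and $\lambda\ge\lambda_0$, the rates in Theorems 1 and 2 are $\Gamma/\lambda$ and $\Gamma\lambda^{-(d+1)/2}$. For $K\ge3$ and $\lambda<\lambda_0$, they are of order $1$ and $\min\{1,K\lambda^{d+1}\}$.

A *guesser* is an annotator of accuracy $1/K$. The subscript $0$ refers to the crowd of $R$ guessers. Under this crowd, let $b$ be the law of $N_1$ and $b_2$ the law of $(N_1,N_2)$.

For a general crowd, $S$ is a sum of independent Bernoulli variables. Write $\nu,m,\sigma^2$ for its law, mean and variance, and call $A=m-\lambda\ge0$ the *advantage*. Since $x(1-x)$ is 1-Lipschitz,
$$\lambda/2-A\le\sigma^2\le\lambda+A.\tag{2}$$

**Fourier estimates.** On the complex disc $|\zeta|\le1/2$, let $\Lambda(\zeta)=\sum_r\log(1+p_r(e^\zeta-1))$. Differentiating each summand gives
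$$\Lambda''(\zeta)=\sigma^2(1+O(|\zeta|)),\qquad|\Lambda_p-\Lambda_q|\lesssim\|p-q\|_1\le A_p+A_q.\tag{3}$$
For real $|\tau|\le1/2$ and $|s|\le\pi$,
$$|\mathbb Ee^{(\tau+is)S}|\le e^{\Lambda(\tau)-c\sigma^2s^2},\qquad\nu(n)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathbb Ee^{(\tau+is)(S-n)}\,ds.\tag{4}$$
For the inequality, tilt the law by $e^{\tau S}$. The summands remain independent Bernoulli variables, with total variance at least $e^{-|\tau|}\sigma^2$. Then use $|1-x+xe^{is}|^2=1-2x(1-x)(1-\cos s)$.

We repeatedly use $|e^v-e^w|\le|v-w|\max(|e^v|,|e^w|)$. Together with (3) and (4), it gives
$$\mathbb Ee^{is(S-m)/\sigma}=e^{-s^2/2}+O(|s|^3e^{-cs^2}/\sigma)\qquad(|s|\le\sigma/4).\tag{5}$$
Let $\varphi$ be the standard normal density and $z=(n-m)/\sigma$. For $\sigma\ge4$, taking $\tau=\pm1/\sigma$ and then $\tau=0$ in (4) yields
$$\nu(n)\lesssim\sigma^{-1}e^{-|z|},\qquad\sigma\nu(n)=\varphi(z)+O(1/\sigma).\tag{6}$$

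**The posterior.** An equivalent description of annotator $r$ is that they know $Y$ with probability $(Kp_r-1)/(K-1)$, and otherwise guess uniformly among all classes. Let $M$ be the number of annotators who know. Write $(n)_j$ for the falling factorial.

**Lemma 1.** *Let $g=\nu/b$ and $G=\sum_kg(N_k)$. Then $g(n)=\mathbb E[K^M(n)_M/(R)_M]$, so $g$ is nondecreasing. The law of $N$ has density $G/K$ with respect to $\mathbb P_0$, and $\eta_k=g(N_k)/G$. For $K\ge3$,*
$$\mathbb E_0[g(N_3)\mid N_1=n,N_2=n']=\mathbb E\Big[\Big(\frac K{K-2}\Big)^M\frac{(R-n-n')_M}{(R)_M}\Big].\tag{7}$$
*This is at most $\mathbb E3^M$, and it is at most $1$ if $n+n'\ge2\lambda$.*

*Proof.* Given $Y=k$ and $M=j$, the vector $N-je_k$ is uniform multinomial with $R-j$ trials. Hence
$$\mathbb P(N=x\mid Y=k,M=j)=\mathbb P_0(N=x)\,K^j(x_k)_j/(R)_j.$$
Averaging over $M$ and summing over $x$ with $x_k=n$ identifies $g$. The formulas for the density and the posterior follow.

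Equation (7) follows from the factorial moments of $\mathrm{Bin}(R-n-n',1/(K-2))$. For the last claim, use $(R-n-n')_j/(R)_j\le(1-(n+n')/R)^j$. ∎

Where $G=0$, we define $\eta$ to be uniform on the most-voted classes. Algorithm 1 then returns $\eta_q$.

### 7.2 Proofs of the propositions

*Proof of Proposition 1.* Let $F_\beta(x)=\sum_nn^\beta b(n)x^n$. Then $F_0(x)=((x+K-1)/K)^R$ and $F_{\beta+1}=xF_\beta'$. By Rolle's theorem and induction, all $R$ roots $-a_r$ of $F_\beta$ lie in $[-(K-1),0]$.

Therefore $F_\beta/F_\beta(1)$ is the generating function of $S$ for the crowd $q^\beta_r=1/(1+a_r)$. This crowd has $g(n)\propto n^\beta$, so Lemma 1 gives $\eta_{q^\beta}=Q^{1/\beta}$.

The means satisfy $m_0=\lambda$ and $m_\beta\to R$. Also $m_{\beta+1}=m_\beta+\sigma_\beta^2/m_\beta\in[m_\beta,m_\beta+1]$. This proves the second claim. ∎

*Proof of Proposition 2.* Take the common accuracy $e^\theta/(e^\theta+K-1)$, with $\theta=\lambda^{-1/2}$. Then $Q^{\rm DS}=\eta=\operatorname{softmax}(\theta N)$. Softmax is the gradient of a convex function, so
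$$\langle U(x)-U(x'),x-x'\rangle\ge\alpha\|x-x'\|_2^2/R.$$
Thus $\mathcal T_T\circ U$ is lossless, and its calibration error is $\mathbb E\|\mathcal T_T(U)-\eta\|_1$.

As $R\to\infty$, we have $N/R\to\mathbf 1/K$ in probability. By the central limit theorem, given $Y=k$, the vector $\theta(N-\lambda\mathbf 1)$ converges in law to a Gaussian with mean $e_k-\mathbf 1/K$ and covariance $I-\mathbf 1\mathbf 1^\top/K$. Hence $\eta$ converges in law to a vector $\eta_\infty$ that has a positive density on the open simplex.

Suppose that the errors tend to zero along a subsequence. Pass to a further subsequence on which $T\to T_\infty\in[0,\infty]$. The largest coordinate of $\eta_\infty$ is almost surely unique, so the continuous mapping theorem gives
$$\eta_\infty=\mathcal T_{T_\infty}\big(\alpha\mathbf 1/K+(1-\alpha)\eta_\infty\big)\quad\text{a.s.},$$
where $\mathcal T_0$ and $\mathcal T_\infty$ are defined as limits. If $T_\infty=0$, the right side is a vertex. Otherwise its coordinates are bounded away from zero. Both cases contradict the positive density. ∎

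### 7.3 Upper bounds for $K\ge3$

**Lemma 2.** *Let $\omega_q(n)=\mathbb E_0[1-\eta_{q,1}(N)\mid N_1=n]$. Then*
$$D_p(\eta_q)\le2\sum_n|\nu_p(n)-\nu_q(n)|\,\omega_q(n).$$
*Moreover, with $A=A_q$ and $J=A^2/(\lambda+A)$, we have $\omega_q(n)\lesssim Ke^{-cJ}$ for $n\ge\lambda+A/2$.*

*Proof.* Suppose that a probability vector $Q$ satisfies $h_k=Q_k\sum_jh_j$ for all $k$. Writing $g_k=g_p(N_k)$, we have $G_pQ-(g_k)_k=\sum_k(h_k-g_k)(e_k-Q)$. Hence
$$G_p\|Q-\eta_p\|_1\le2\sum_k(1-Q_k)|h_k-g_k|.\tag{8}$$
Take $h_k=g_q(N_k)$, apply $\mathbb E_0$ and divide by $K$. This proves the first claim.

The second claim is trivial for $A<16$, so let $A\ge16$. A sum of independent Bernoulli variables is unimodal, and its modes are within $1$ of its mean (Darroch, 1964). For every integer $i\in[\lambda+A/8,\lambda+A/2-1]$ we therefore have
$$\nu_q(i+1)\ge\nu_q(i),\qquad\frac{b(i)}{b(i+1)}=\frac{(i+1)(K-1)}{R-i}\ge1+\frac A{8\lambda}.$$
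There are at least $A/4$ such integers. Since $g_q$ is nondecreasing, every $n'\le\lambda+A/8$ satisfies
$$g_q(n')\le(1+A/(8\lambda))^{-A/4}g_q(n)\le e^{-cJ}g_q(n).$$

Given $N_1=n$, each other count is binomial with mean at most $\lambda$. By Bernstein's inequality, they are all at most $\lambda+A/8$ except with probability $Ke^{-cJ}$. When they are, $1-\eta_{q,1}\le Ke^{-cJ}$. ∎

**Lemma 3.** *Let $\lambda\ge\lambda_0$. Suppose that (i) $S$ has the same first $d$ moments under $p$ and $q$, or (ii) $d=1$ and $|m_p-m_q|\le1$. Then $D_p(\eta_q)\lesssim\Gamma\lambda^{-(d+1)/2}$.*

*Proof.* Let $m,\sigma,A,J$ refer to $q$. Under either crowd, Chernoff's bound gives $\mathbb P(S<\lambda+A/2)\lesssim e^{-cJ}$. By Lemma 2,
$$D_p(\eta_q)\lesssim Ke^{-cJ}.\tag{9}$$

We also need a pointwise bound. Suppose that $\sigma\ge4$, that $\sigma_p\asymp\sigma$, and that $|\Lambda_p-\Lambda_q|\lesssim B$ on the disc for some $B\ge\sigma$. Put $\varepsilon=B/\sigma^{d+1}$. The Schwarz lemma bounds $|\Lambda_p(\zeta)-\Lambda_q(\zeta)|$ by $CB|\zeta|^{d+1}$ in case (i), and by $|\zeta|+CB|\zeta|^2$ in case (ii). Both bounds are $O(\varepsilon(1+\sigma|\zeta|)^{d+1})$.

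Subtract the two inversion formulas (4), with $\tau=\operatorname{sign}(n-m)/\sigma$. Each integrand is $O(e^{-|n-m|/\sigma-c\sigma^2s^2})$. For $|s|\le1/4$, their difference gains the factor $\varepsilon(2+\sigma|s|)^{d+1}$. The range $|s|>1/4$ contributes $O(e^{-|n-m|/\sigma-c\sigma^2})$. Therefore
$$|\nu_p(n)-\nu_q(n)|\lesssim\frac\varepsilon\sigma\,e^{-|n-m|/\sigma}.\tag{10}$$

*Case $A\le\lambda/4$.* By (2) and (3), both variances are of order $\lambda$ and we may take $B=A+\sigma$. Let $\mu=A/\sqrt\lambda\le\sqrt\lambda$. Split the sum in Lemma 2 at $m-A/2$ and use (10):
$$D_p(\eta_q)\lesssim\lambda^{-d/2}(1+\mu)\big(e^{-c\mu}+\min\{1,Ke^{-c\mu^2}\}\big)\lesssim\lambda^{-d/2}\min\{\sqrt\lambda,\sqrt{\log K}\}.$$

*Case $A>\lambda/4$.* Here $J\ge\lambda/20$. If $\lambda\ge C\log K$ for a large constant $C$, then (9) is $O(e^{-c\lambda})$, which suffices. Otherwise $\Gamma\asymp\lambda$, and we must show $D_p(\eta_q)\lesssim\lambda^{(1-d)/2}$. This is trivial for $d=1$. For $d\ge2$ the means and variances agree, and there are two possibilities.

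- If $\sigma^2\ge\lambda/8$, then (3) allows $B=\sigma^2$. Lemma 2 and (10) give $D_p(\eta_q)\lesssim\sigma^{1-d}$.
- If $\sigma^2<\lambda/8$, then $R-m=\sum_r(1-q_r)\le K\sigma^2<R/8$. Hence $J\gtrsim R\ge K+\lambda$, and (9) is $O(e^{-c\lambda})$. ∎

For $\lambda\ge\lambda_0$, case (i) proves the upper bound of Theorem 2 through Algorithm 1. Case (ii), with $q$ from Proposition 1, proves the upper bound of Theorem 1.

**Small $\lambda$.** All errors are at most $2$, so it remains to show that $\mathcal E_d\le2K\lambda^{d+1}$. Fix $\varepsilon>0$ and use the continuous rule
$$t_j(p)=\frac{\nu(j)}{\varepsilon+\nu(0)+\dots+\nu(d)}\quad(1\le j\le d),\qquad t_0=1-\sum_{j=1}^dt_j.$$

If every count is at most $d$, return probabilities proportional to $t_{N_k}/b(N_k)$, with any output if these all vanish. They are proportional to $h(N_k)$, where $h=g+\varepsilon\mathbf 1_{\{0\}}/b(0)$. By (8), this event contributes at most $2\varepsilon$ to $D_p$.

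Otherwise, put all the mass on a most-voted class. This contributes at most twice the probability that some wrong class receives at least $d+1$ votes. Each annotator chooses a given wrong class with probability at most $1/K$, so the contribution is at most $2K\binom R{d+1}K^{-d-1}\le2K\lambda^{d+1}$. Let $\varepsilon\to0$. ∎

### 7.4 Reduction to pairs of counts

In Sections 7.4–7.6 all accuracies are below $1$, so $g>0$. Put $\beta=1/T$ and
$$\delta(n)=\beta\log n-\log g_p(n),\qquad X(n,n')=\nu_p(n)\nu_q(n')-\nu_p(n')\nu_q(n).$$
Let $\psi(n,n')=\min\{1,|\delta(n)-\delta(n')|\}$ for $n,n'\ge1$, and let $\psi=0$ otherwise.

**Lemma 4.** *For every $T$ and every map $Q$,*
$$D_p(Q^T)\ge\frac{K-1}4\,\mathbb E_0\frac{g_p(N_1)g_p(N_2)\psi(N_1,N_2)}{G_p},\tag{11}$$
$$D_p(Q)+D_q(Q)\ge\frac{K-1}2\,\mathbb E_0\frac{|X(N_1,N_2)|}{b(N_1)b(N_2)(G_p+G_q)}.\tag{12}$$

*Proof.* Put $\rho_k=Q^T_k/\eta_{p,k}$. For positive counts, $\log\rho_k-\log\rho_j=\delta(N_k)-\delta(N_j)$. Since $\min\{1,|\log x|\}\le2|x-1|$,
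$$\sum_{k\ne j}\eta_{p,k}\eta_{p,j}\psi(N_k,N_j)\le4\sum_k\eta_{p,k}|\rho_k-1|=4\|Q^T-\eta_p\|_1.$$
Multiply by $G_p/K$ and apply $\mathbb E_0$. The $K(K-1)$ terms have equal expectations, which gives (11).

By the triangle inequality, $D_p(Q)+D_q(Q)\ge K^{-1}\mathbb E_0[\min(G_p,G_q)\|\eta_p-\eta_q\|_1]$. Inequality (12) then follows from
$$2\|\eta_p-\eta_q\|_1\ge\sum_{k\ne j}|\eta_{p,k}\eta_{q,j}-\eta_{p,j}\eta_{q,k}|,\qquad\frac{\min(G_p,G_q)}{G_pG_q}\ge\frac1{G_p+G_q}.\qquad∎$$

Let $W$ be the set of integers in $[\lambda,\lambda+\Gamma/4+2\sqrt\lambda]$. For $K\ge3$, let $\sum^*$ denote the sum over $n,n'\in W$. For $K=2$, let it denote $\sqrt\lambda$ times the sum over $n\in W$, with $n'=R-n$.

**Lemma 5.** *If $\lambda\ge\lambda_0$ and $A_p,A_q\le\Gamma/4$, then*
$$D_p(Q^T)\gtrsim{\sum}^*\nu_p(n)\nu_p(n')\psi(n,n'),\qquad D_p(Q)+D_q(Q)\gtrsim{\sum}^*|X(n,n')|.$$

*Proof.* By (2) and (6), $\nu\lesssim\lambda^{-1/2}$ for both crowds. If $K=2$, then $b(n)=b(R-n)$, and $b(n)G\lesssim\lambda^{-1/2}$ when $N_1=n$. Lemma 4 then gives the result.

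Let $K\ge3$. By Lemma 4 and the conditional Jensen inequality for $1/x$, it suffices to prove that, for $n,n'\in W$,
$$b_2(n,n')\gtrsim b(n)b(n'),\qquad\mathbb E_0[G\mid N_1=n,N_2=n']\lesssim K.$$

Let $\pi_a$ be the Poisson law of mean $a$. For large $a$ and $|x-a|\le a/2$, Stirling's formula gives $a^{-1/2}e^{-(x-a)^2/a}\lesssim\pi_a(x)\lesssim a^{-1/2}$. We have
$$b(n)=\pi_\lambda(n)\frac{\pi_{R-\lambda}(R-n)}{\pi_R(R)},\qquad b_2(n,n')=\pi_\lambda(n)\pi_\lambda(n')\frac{\pi_{R-2\lambda}(R-n-n')}{\pi_R(R)}.$$
Both fractions are of order $1$, because $R-2\lambda\ge R/3$ and $0\le n-\lambda\lesssim\sqrt R$ on $W$. This proves the first bound.

On $W$ we also have $(n-\lambda)^2/\lambda\le\log K+8$. Hence $b(n)\gtrsim\lambda^{-1/2}/K$, and so $g(n)\lesssim K$. This controls the first two terms of $G$. By (7), each other term has conditional mean at most $1$. ∎

### 7.5 Lower bound in Theorem 1

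If $\lambda<\lambda_0$, take the crowd of guessers. The map $Q^T$ gives no mass to classes without votes. Hence $D_0(Q^T)\ge2\,\mathbb P_0(S=0)\ge2\cdot4^{-\lambda}\gtrsim1$.

If $\lambda\ge\lambda_0$, take identical annotators with $A=\Gamma/4$. Then $g(n)\propto e^{\theta n}$, where
$$\theta=\log\frac{1+A/\lambda}{1-A/(R-\lambda)}\asymp\frac\Gamma\lambda.$$
Up to an additive constant, $\delta(x)=\beta\log x-\theta x$.

Let $W'\subset W$ be the set of integers in $[m,m+\sqrt\lambda]$. By (6), $\nu\asymp\lambda^{-1/2}$ on $W'$. Put $\kappa=\lfloor|W'|/4\rfloor\asymp\sqrt\lambda$. The set $W'$ contains $\kappa$ disjoint four-term progressions of step $\kappa$.

*Case $K\ge3$.* If $\beta\le\theta\lambda/2$, then $\delta'\le-\theta/2$ on $[\lambda,2\lambda]$. Otherwise $\delta''\le-\theta/(8\lambda)$ there. A first or second difference shows that $\delta$ oscillates by at least $c\theta$ on each progression.

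For each $n'\in W'$, at least $\kappa$ points $n\in W'$ therefore satisfy $\psi(n,n')\gtrsim\theta$. Lemma 5 gives $D_p(Q^T)\gtrsim\theta$.

*Case $K=2$.* Now $\theta\asymp\lambda^{-1/2}$, and also $\nu(R-n)\asymp\lambda^{-1/2}$ on $W'$. The function $f(x)=\delta(x)-\delta(R-x)$ satisfies
$$f'(x)=\beta\big(x^{-1}+(R-x)^{-1}\big)-2\theta,\qquad f'''(x)=2\beta\big(x^{-3}+(R-x)^{-3}\big).$$
If $\beta\le\theta\lambda/2$, then $f'\le-\theta/2$ on $[m,m+\sqrt\lambda]$. Otherwise $f'''\gtrsim\theta/\lambda^2$ there. A first or third difference shows that $|f|\gtrsim1/\lambda$ at some point of each progression. Lemma 5 gives $D_p(Q^T)\gtrsim1/\lambda$. ∎

### 7.6 Lower bound in Theorem 2

We construct crowds $p^u$ that depend continuously on a unit vector $u\in\mathbb R^{d+1}$. By the Borsuk–Ulam theorem, every continuous fitting rule satisfies $t(p^u)=t(p^{-u})$ for some $u$. It therefore suffices to bound $D_{p^u}(Q)+D_{p^{-u}}(Q)$ from below, uniformly in $u$ and $Q$. Below, $X$ refers to this pair of crowds.

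**Large $\lambda$.** Let $\lambda\ge\lambda_0$. Index the coordinates of $u$ by $\{1,\dots,d+1\}$ if $K\ge3$, and by $\{1,3,\dots,2d+1\}$ if $K=2$. Let $\ell$ be the largest index, and set $u_j=0$ for the missing indices.

Fix distinct $x_1,\dots,x_\ell\in(1/2,1)$. Let $L=\lfloor\gamma\Gamma\rfloor$, where the constant $\gamma\le1/(4\ell)$ is chosen at the end. Until then, implicit constants do not depend on $\gamma$. We take $\lambda_0$ large enough that $L\ge\gamma\Gamma/2\ge1$.

The base crowd has $L$ annotators of each accuracy $x_i$, and all its other annotators are guessers. Let $\nu,m,\sigma,A,\Lambda$ refer to it.

The $j$th cumulant $c_j(x)$ of a Bernoulli$(x)$ variable is a polynomial of degree exactly $j$. The Jacobian determinant of $x\mapsto(\sum_ic_j(x_i))_{j\le\ell}$ is therefore a nonzero multiple of a Vandermonde determinant. So this map has a continuous local inverse, with values in $(1/2,1)^\ell$, on a closed ball of some radius $\rho=\rho(d)\le1$.

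Put $\varepsilon=\rho L/\sigma^\ell$. Moving the $x_i$ by this inverse gives a crowd $p^u$ for which the $j$th cumulant of $S$ is shifted by $\varepsilon\sigma^ju_j$, for each $j\le\ell$. All these crowds have advantage at most $\Gamma/4$ and variance of order $\lambda$. Also $\varepsilon\lesssim\gamma$, since $\ell\ge2$.

By (3), $|\Lambda_u-\Lambda|\lesssim L$ on the disc. Cauchy's estimates give, for $|s|\le\sigma/4$,
$$(\Lambda_u-\Lambda)(is/\sigma)=\varepsilon\sum_ju_j\frac{(is)^j}{j!}+O(\varepsilon|s|^{\ell+1}/\sigma).$$
Insert this in the inversion formula (4), with $\tau=0$. Use (5) and
$$e^{v+w}-e^v=e^vw+O\big(|w|^2\max(|e^v|,|e^{v+w}|)\big).$$
The remaining frequencies contribute $O(e^{-c\sigma^2})=O(\varepsilon/\sigma)$. With $z=(n-m)/\sigma$, we obtain, uniformly in $n$ and $u$,
$$\sigma(\nu_u(n)-\nu(n))=\varepsilon\varphi(z)\Pi_u(z)+O(\varepsilon^2+\varepsilon/\sigma),\qquad\Pi_u=\sum_j\frac{u_j}{j!}\mathrm{He}_j.$$
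Here $\mathrm{He}_j=(-1)^j\varphi^{(j)}/\varphi$ is the Hermite polynomial of degree $j$. Combining this with (6), and writing $z'=(n'-m)/\sigma$, we get
$$\sigma^2X(n,n')=2\varepsilon\varphi(z)\varphi(z')\big(\Pi_u(z)-\Pi_u(z')\big)+O(\varepsilon^2+\varepsilon/\sigma).\tag{13}$$

Consider the function $\varphi(z)\varphi(z')|\Pi_u(z)-\Pi_u(z')|$.

- If $K\ge3$, its integral over $[0,1]^2$ is positive, because $\Pi_u$ is not constant.
- If $K=2$, then $z'=-z-a$ with $a=2A/\sigma\in[0,1]$. Its integral over $z\in[0,1]$ is positive, because $\Pi_u$ has odd degree.

By compactness, these integrals are bounded below uniformly in $u$ and $a$. The integers in $[m,m+\sigma]$ belong to $W$, so Riemann summation of (13) gives
$${\sum}^*|X(n,n')|\ge\varepsilon\,(c-C\gamma-C/\sigma).$$
Choose $\gamma$ small and then $\lambda_0$ large. Lemma 5 gives a lower bound of order $\varepsilon\asymp\Gamma\lambda^{-\ell/2}$. This equals $\Gamma\lambda^{-(d+1)/2}$ for $K\ge3$, and is of order $R^{-d}$ for $K=2$.

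**Small $\lambda$.** Let $\lambda<\lambda_0$, $K\ge3$ and $R\ge d+1$. For $i\le d+1$, give annotator $i$ the odds $p_i/(1-p_i)=o_i(u)=i+1+u_i/4$. Let the others be guessers. Then
$$\sum_n\frac{\nu_u(n)}{\nu_u(0)}x^n=\Big(1+\frac x{K-1}\Big)^{R-d-1}\prod_{i=1}^{d+1}(1+o_i(u)x).$$

The odds are strictly increasing in $i$, so the product determines $u$. By compactness, its coefficient vectors for $u$ and $-u$ are at distance at least $c$. The reciprocal of the first factor has bounded coefficients up to degree $d+1$, because $\lambda<\lambda_0$. Hence $\nu_u(n)/\nu_u(0)$ and $\nu_{-u}(n)/\nu_{-u}(0)$ differ by at least a constant for some $1\le n\le d+1$. Since $\nu_{\pm u}(0)\gtrsim4^{-\lambda}$, we get $|X(n,0)|\gtrsim1$.

In (12), keep only the event $(N_1,N_2)=(n,0)$. Its probability is
$$b(n)\Big(1-\frac1{K-1}\Big)^{R-n}\gtrsim b(n)b(0).$$
For both crowds $M\le d+1$. Lemma 1 thus gives $g(0)\le g(n)\lesssim\lambda^{-d-1}$, and bounds (7) by $3^{d+1}$. By Jensen's inequality,
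$$D_{p^u}(Q)+D_{p^{-u}}(Q)\gtrsim\frac K{K+\lambda^{-d-1}}\asymp\min\{1,K\lambda^{d+1}\}.\qquad∎$$

### 7.7 Upper bounds for $K=2$

We may assume that $R$ is large. Call a crowd *weak* if $A\le R^{3/5}$.

**Lemma 6.** *For each weak crowd $p$ there is an odd analytic function $f_p$ on a fixed disc around $0$ with the following properties. It is real on the real axis, depends continuously on $p$, and satisfies $|f_p|\lesssim1+A$. For integers $n$ with $|n-\lambda|\le2R^{3/5}$,*
$$\log\frac{g(n)}{g(R-n)}=f_p\Big(\log\frac n{R-n}\Big)+O(e^{-cR}).$$

*Proof.* Fix a small absolute constant $a>0$. Since $\sigma^2=(1+o(1))R/4$, every complex $z$ with $|z-\lambda|\le aR/16$ satisfies $|z-m|\le a\sigma^2/2$.

By (3), the map $\tau\mapsto\tau-(\Lambda'(\tau)-z)/\sigma^2$ is a contraction of the disc $|\tau|\le a$ into its interior. Its fixed point $\tau_z$ solves $\Lambda'(\tau_z)=z$. It is analytic in $z$, smooth in $p$, and real for real $z$. Define
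$$\Psi_p(z)=\Lambda(\tau_z)-z\tau_z,\qquad V_p(z)=\frac1{2\pi}\int_{-a}^ae^{\Lambda(\tau_z+is)-\Lambda(\tau_z)-isz}\,ds.$$
By (3), the exponent in the integral is $-\frac12\sigma^2s^2(1+O(a))$. For small $a$ and large $R$, the number $\sqrt{2\pi}\,\sigma V_p(z)$ is therefore within $1/2$ of $1$.

For an integer $n$ in the disc, (4) gives $\nu(n)=e^{\Psi_p(n)}(V_p(n)+O(e^{-cR}))$. The same formula for the crowd of guessers describes $b(n)$. Hence the analytic function
$$F_p=\Psi_p-\Psi_0+\log V_p-\log V_0$$
satisfies $\log g(n)=F_p(n)+O(e^{-cR})$.

Differentiate $\Psi$ along the segment from the crowd of guessers to $p$. The contribution of $\tau_z$ vanishes because $\Lambda'(\tau_z)=z$, and the remaining derivative is $O(A)$ by (3). Hence $|F_p|\lesssim1+A$. Finally, take
$$f_p(y)=F_p\big(R/(1+e^{-y})\big)-F_p\big(R/(1+e^{y})\big).\qquad∎$$

For a weak crowd, let $t_j(p)$ be the coefficient of $y^{2j-1}$ in $f_p$, for $1\le j\le d$. Let $\bar Q_t$ have log odds $\sum_jt_jy^{2j-1}$, where $y=\log(N_1/N_2)$. Put $x=N_1-\lambda$.

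For $|x|\le2R^{3/5}$, Lemma 6 and Cauchy's estimates show that the log odds of $\bar Q_{t(p)}$ and $\eta_p$ differ by at most
$$E(x)=C(1+A)(|x|/R)^{2d+1}+Ce^{-cR}\le1.$$
Hence $\|\bar Q_{t(p)}-\eta_p\|_1\lesssim E(x)\min(\eta_1,\eta_2)$. By (6),
$$\mathbb P_p(N_1=\lambda+x)\min(\eta_1,\eta_2)\le\nu(\lambda-|x|)\lesssim R^{-1/2}e^{-(A+|x|)/\sqrt R}.$$
The region $|x|\le2R^{3/5}$ thus contributes to $D_p$ at most
$$C(1+A)e^{-A/\sqrt R}R^{-d-1/2}+Ce^{-cR}\lesssim R^{-d}.\tag{14}$$

Below, *negligible* means $O(e^{-cR^{1/5}})$. Each such bound follows from Hoeffding's inequality for $S$.

*Theorem 2.* The rule $t$ is continuous on the closed set of weak crowds. Extend it to all crowds by Tietze's theorem. Let $Q_t=\bar Q_t$ when $|x|\le R^{3/5}/2$, and let $Q_t$ put all its mass on the majority class otherwise.

For every crowd, the second region contributes $2\,\mathbb P(S<\lambda-R^{3/5}/2)$, which is negligible. The first region is controlled by (14) for weak crowds, and has negligible probability for all other crowds.

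*Theorem 1.* Take $d=1$. For $t>0$, the map $\bar Q_t$ is $Q^{1/t}$. For a weak crowd, the region $|x|>2R^{3/5}$ has negligible probability, so (14) gives the bound when $t(p)>0$.

If $t(p)\le0$, let $T\to\infty$ instead. On the region covered by (14), the limiting error is no larger, because $(\eta_1-1/2)\,x\ge0$.

If the crowd is not weak, let $T\to0$. The limiting error is at most $2\,\mathbb P(S\le\lambda)$, which is negligible. ∎
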